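# A Short Proof of the Two-Step Greedy Bound for Sparsest Input Selection in Singular Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper revisits the search for a sparsest input matrix with $l$ columns that makes a regular singular system of order $n$ controllable. Zhang and Zhang proved that, whenever the problem is feasible, a two-step greedy algorithm is within a factor $l_{\max}(1+\ln n)$ of optimal, where $l_{\max}$ is the least admissible number of inputs. We give a short proof with the same constant, for both complete and reachable controllability. It uses no matroids, matchings or theorems on submodular functions. Its key step is that any $r$ vectors in a proper subspace of $\mathbb C^r$ are dependent. The same step shows that the simple greedy algorithm has ratio at most $\frac{l}{l-l_{\max}+1}(1+\ln n)$ for $l\ge l_{\max}$, which answers a question of those authors. Their two NP-hardness theorems are also recovered from one explicit construction.

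**INDEX TERMS** Controllability, singular systems, input selection, greedy algorithms, generic rank.

## I. INTRODUCTION

Deciding where to attach actuators is a basic step in control design, and doing so economically is hard. Olshevsky [2] showed that minimizing the number of actuated states is NP-hard for state-space systems, and that a greedy rule comes within a logarithmic factor. A further difficulty arises when eigenvalues are repeated and the number of inputs is limited. A state may then need links to several inputs, and the natural objective function is no longer submodular [3].

Zhang and Zhang [1] studied this problem for singular systems. Their algorithm first selects states greedily, and then links those states to inputs greedily. Their main result [1, Theorem 4] is that this gives an $O(l_{\max}\log n)$-approximation. The purpose of the present paper is to prove that result by elementary means.

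*Related Work:* The proof in [1], which is the only one we know, bounds the first step by Wolsey's theorem on submodular covering [4]. For the second step it uses a matroid-intersection formula for generic rank [5]. Two separate exchange arguments on submatrices, one with a case analysis, then show that the algorithm makes progress and that no state receives more than $l_{\max}$ links [1, Lemmas 5–7].

The closest earlier work is that of Zhang and Zhou [3] on state-space systems. They characterize the feasible patterns through the Cauchy–Binet formula and analyze a different two-stage method based on graph coloring. They also propose the simple greedy algorithm, without a guarantee. Finding such a guarantee is the open problem that closes [1]. Recent work on minimal controllability is surveyed in [6].

Several ingredients below are borrowed. The plan of multiplying a bound on the number of states by a bound on the links per state comes from [1]. The count in Section V is the classical analysis of greedy covering [7], applied to controllability in [2]. Raising a rank by changing one entry is a familiar device in matrix completion [8], and Lemma 3 is an elementary rank-one form of the criterion in [9, Lemma 2.2]. Encoding a covering problem in the supports of left eigenvectors is the idea of [2].

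*Main Contributions:* Firstly, we show that one two-line observation, Lemma 3, gives both progress and the bound on links per state, directly from the definition of generic rank. This removes the generic-rank formula and both exchange arguments, and a direct count replaces Wolsey's theorem. Secondly, the same observation yields a guarantee for the simple greedy algorithm. Thirdly, one block triangular pencil proves both hardness theorems of [1]. The only outside results used in the proofs are the classical rank tests for controllability and, in Section IV alone, the NP-hardness of vertex cover.

Sections II and III set up the problems, and Section IV treats their complexity. Sections V and VI analyze the two steps and do not depend on Section IV. Section VII gives an example, and Section VIII concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, and $e_j$ for a standard basis vector of the appropriate size. For a matrix $M$, $\operatorname{im}M$ is its column space over $\mathbb C$, and $\|M\|_0$ is its number of nonzero entries.

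## II. PROBLEM FORMULATION

Consider the system

$$E\dot x(t)=Ax(t)+Bu(t),\qquad E,A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times l}. \tag{1}$$

As in [1], the pair $(E,A)$ is assumed throughout to be *regular*, that is, $\det(sE-A)$ is not the zero polynomial. The system is *C-controllable* (completely controllable) if any state can be steered to any other. It is *R-controllable* if this holds within the set of admissible states. We use these notions only through the following tests.

**Lemma 1 (Yip and Sincovec [10]):** The regular system (1) is R-controllable if and only if $\operatorname{rank}[sE-A,\,B]=n$ for every $s\in\mathbb C$. It is C-controllable if and only if, in addition, $\operatorname{rank}[E,\,B]=n$.

Fix one of the two notions, and call $B$ *feasible* if (1) is controllable in that sense.

**Problem 1:** Minimize $\|B\|_0$ over feasible $B\in\mathbb R^{n\times n}$.

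**Problem 2:** Given $l\le n$ for which a feasible matrix exists, minimize $\|B\|_0$ over feasible $B\in\mathbb R^{n\times l}$.

The optimal value of Problem 2 is denoted by $\mathrm{OPT}$.

## III. PRELIMINARIES

### A. GENERALIZED EIGENVECTORS

Let $s_1,\dots,s_m$ be the distinct roots of $\det(sE-A)$. Let the rows of $X_i\in\mathbb C^{r_i\times n}$ be a basis of the left null space of $s_iE-A$ for $i\le m$, and of $E$ for $i=m+1$. Write $v_{ip}$ for column $p$ of $X_i$.

From now on, $i$ ranges over $[m+1]$ for C-controllability and over $[m]$ for R-controllability. Put

$$\nu=\sum_i r_i,\qquad l_{\max}=\max_i r_i .$$

If $\nu=0$, then $B=0$ is feasible and there is nothing to select. We therefore assume $\nu\ge1$.

### B. PATTERNS AND GENERIC RANK

A *pattern* is a set $F\subseteq[n]\times[l]$ of positions. A *realization* of $F$ is a real $n\times l$ matrix that vanishes outside $F$. Define

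$$g_i(F)=\max\{\operatorname{rank}X_iB:\ B\text{ is a realization of }F\},\qquad g(F)=\sum_i g_i(F).$$

Each $g_i$ is nondecreasing in $F$ and is at most $r_i$. The next lemma collects three standard facts (compare [1], [3]).

**Lemma 2:**

(a) A matrix $B$ is feasible if and only if $\operatorname{rank}X_iB=r_i$ for every $i$.

(b) We have $\nu\le n$. For R-controllability, $\nu\le\operatorname{rank}E$.

(c) If $g(F)=\nu$, then $F$ has a feasible realization.

*Proof:* See the appendix. ■

## IV. COMPLEXITY ANALYSIS

The following statement contains [1, Theorems 1 and 2].

**Theorem 1:** Fix any $q\ge1$. For either notion of controllability, Problems 1 and 2 are NP-hard on regular pairs with $\operatorname{rank}E=n-q$.

*Proof:* Take a graph with $h$ vertices and $m\ge1$ edges. Computing the size $\tau$ of a smallest vertex cover is NP-hard [11]. Let $H$ be the $m\times h$ edge–vertex incidence matrix followed by $q$ zero columns. Let $J$ be the square matrix of order $h+q$ with ones at the positions $(w,w+q)$, $w\in[h]$, and zeros elsewhere. With $\Lambda=\operatorname{diag}(1,\dots,m)$, set

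$$E=\begin{bmatrix}I&-HJ\\0&J\end{bmatrix},\quad A=\begin{bmatrix}\Lambda&-H\\0&I\end{bmatrix},\quad\text{so that}\quad sE-A=\begin{bmatrix}sI-\Lambda&-H(sJ-I)\\0&sJ-I\end{bmatrix}.$$

Since $J$ is strictly upper triangular, $\det(sE-A)=\pm\prod_{i=1}^m(s-i)$. The pair is thus regular, and $E$ has rank deficiency $q$. Direct multiplication gives $X_i=[e_i^T,\ e_i^TH]$ for $i\le m$, and $X_{m+1}=[0,\ I_q]$.

The first $m$ rows of $B$ correspond to edges and the next $h$ to vertices. If $X_iB\neq0$, then the row of edge $i$ or of one of its ends is nonzero. Replacing each such edge by one of its ends produces a vertex cover. Hence a feasible $B$ has at least $\tau$ nonzero rows among the first $m+h$. For C-controllability, its last $q$ rows must be nonzero as well.

Conversely, put ones in the first column at the vertices of a smallest cover. For C-controllability, also put $I_q$ in the last $q$ rows and first $q$ columns. The result is feasible by Lemma 2(a). So for every $l$ with $q\le l\le n$, the optimum is $\tau$ for R-controllability and $\tau+q$ for C-controllability. ■

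## V. STATE SELECTION AND SOLUTIONS TO PROBLEM 1

For $S\subseteq[n]$, define

$$V_i(S)=\operatorname{span}\{v_{ip}:p\in S\},\qquad f(S)=\sum_i\dim V_i(S).$$

Call $S$ *spanning* if $f(S)=\nu$, that is, if $V_i(S)=\mathbb C^{r_i}$ for every $i$. The set $[n]$ is spanning. Let $S_*$ be a smallest spanning set, and put $k=|S_*|$.

If $R$ is the set of nonzero rows of $B$, then $\operatorname{im}X_iB\subseteq V_i(R)$. By Lemma 2(a), the nonzero rows of a feasible matrix therefore form a spanning set. Consequently,

$$k\le\mathrm{OPT}. \tag{2}$$

Conversely, the diagonal zero-one matrix of a spanning set is feasible. Thus $k$ is the optimal value of Problem 1.

**Algorithm 1** (from [1])

1. Set $S\leftarrow\emptyset$.
2. While $f(S)<\nu$, add to $S$ a state $p$ that maximizes $f(S\cup\{p\})$.
3. Return $S$.

Here and below, ties are broken arbitrarily. Together with Lemma 2(b), the next result gives [1, Theorem 3 and Corollary 1].

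**Theorem 2:** Algorithm 1 returns a spanning set with $|S|\le1+k\ln\nu$.

*Proof:* Let $D=\nu-f(S)>0$ be the current deficit. For each $i$, the vectors $v_{ip}$ with $p\in S_*$ span $\mathbb C^{r_i}$, so at least $r_i-\dim V_i(S)$ of them lie outside $V_i(S)$. This gives at least $D$ pairs $(i,p)$, with $p\in S_*$, such that adding $p$ raises $\dim V_i(S)$. Some $p$ occurs in at least $D/k$ of these pairs.

Each iteration therefore multiplies the deficit by at most $1-1/k\le e^{-1/k}$. The deficit starts at $\nu$ and is still at least $1$ before the last iteration. For the returned set this means $1\le\nu e^{-(|S|-1)/k}$, as claimed. ■

## VI. TWO-STEP GREEDY ALGORITHM FOR PROBLEM 2

### A. THE ALGORITHM AND ITS GUARANTEE

Since $\operatorname{rank}X_iB\le l$, feasibility requires $l\ge l_{\max}$. Theorem 3 shows in particular that this condition is sufficient.

**Algorithm 2** (from [1])

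- *Step 1:* Compute $S$ by Algorithm 1.
- *Step 2:* Set $F\leftarrow\emptyset$. While $g(F)<\nu$, add to $F$ a position $(p,j)\in(S\times[l])\setminus F$ that maximizes $g(F\cup\{(p,j)\})$. Return $F$.

*Remark 1:* For C-controllability, the functions $f$ and $g$ of [1] exceed ours by the constant $\operatorname{rank}E$, so the greedy choices are the same. The stopping threshold printed in [1, Algorithm 2] omits this constant. We use the intended test, that $g_i(F)=r_i$ for all $i$. Given the $X_i$, the function $g$ can be evaluated in polynomial time as in [1], [3]. The method of evaluation plays no role below.

**Theorem 3 (main theorem, [1, Theorem 4]):** Let $(E,A)$ be regular and $l\ge l_{\max}$. For either notion of controllability, Algorithm 2 returns a pattern $F$ that has a feasible realization and satisfies

$$|F|\le l_{\max}(1+\ln n)\,\mathrm{OPT}.$$

One intermediate result is needed.

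**Lemma 3:** Let $N\in\mathbb C^{r\times l}$ and $v\in\mathbb C^r\setminus\operatorname{im}N$. Among any $r$ distinct indices in $[l]$ there is a $j$ with

$$\operatorname{rank}(N+ve_j^T)=\operatorname{rank}N+1 .$$

*Proof:* The $r$ corresponding columns lie in the proper subspace $\operatorname{im}N$ of $\mathbb C^r$, so one of them, column $j$, is a combination of the others. When $v$ is added to it, column $j$ leaves $\operatorname{im}N$, while the remaining columns still span $\operatorname{im}N$. ■

*Proof of Theorem 3:* We apply Lemma 3 twice, using the identity

$$X_i(B+\theta e_pe_j^T)=X_iB+\theta v_{ip}e_j^T .$$

*Every iteration of Step 2 raises $g$.* Suppose $g_i(F)<r_i$, and let the realization $B$ attain $g_i(F)$. Since $S$ is spanning, some $p\in S$ has $v_{ip}\notin\operatorname{im}X_iB$. Since $l\ge r_i$, Lemma 3 gives a $j$ with

$$\operatorname{rank}X_i(B+e_pe_j^T)=g_i(F)+1 .$$

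Thus $(p,j)\notin F$, and adding this position raises $g$. Step 2 therefore ends with $g(F)=\nu$, and Lemma 2(c) supplies a feasible realization.

*No row receives more than $l_{\max}$ positions.* Suppose an iteration adds $(p,j)$ to $F$. This raises some $g_i$, so there are a realization $B$ of $F$ and a real $\theta$ such that $N=X_iB$ satisfies

$$\operatorname{rank}(N+\theta v_{ip}e_j^T)>g_i(F)\ge\operatorname{rank}N .$$

The update raises the rank, so $v_{ip}\notin\operatorname{im}N$. It raises the rank by at most one, so $\operatorname{rank}N=g_i(F)$.

If $F$ already had $r_i$ positions in row $p$, Lemma 3 would give one of them, $(p,j')$, with $\operatorname{rank}X_i(B+e_pe_{j'}^T)=g_i(F)+1$. This is impossible, because $B+e_pe_{j'}^T$ is a realization of $F$. So row $p$ has at most $r_i\le l_{\max}$ positions after the addition.

Combining this with Theorem 2, Lemma 2(b) and (2) gives

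$$|F|\le l_{\max}|S|\le l_{\max}(1+k\ln\nu)\le l_{\max}(1+\ln n)\,\mathrm{OPT}.\qquad■$$

### B. THE SIMPLE GREEDY ALGORITHM

The simple greedy algorithm omits Step 1 and runs Step 2 with $S=[n]$. The submodularity ratio of $g$ can be zero [1, Example 2], so the usual estimates give nothing. Lemma 3 gives a bound nevertheless.

**Corollary 1:** Under the hypotheses of Theorem 3, put $c=l/(l-l_{\max}+1)$. The simple greedy algorithm returns a pattern $F$ that has a feasible realization and satisfies

$$|F|\le c\,(1+\ln n)\,\mathrm{OPT}.$$

*Proof:* Let $D=\nu-g(F)>0$ be the current deficit. For each $i$, let $B_i$ attain $g_i(F)$. At least $r_i-g_i(F)$ states $p\in S_*$ have $v_{ip}\notin\operatorname{im}X_iB_i$. For each such $p$, Lemma 3 shows that adding $(p,j)$ raises $g_i$ for all but at most $r_i-1$ indices $j$.

The gains of the $kl$ positions in $S_*\times[l]$ thus sum to at least $(l-l_{\max}+1)D$. One of them gains at least $D/(ck)$. As in the proof of Theorem 2, the algorithm stops with $|F|\le1+ck\ln\nu$. Lemma 2 and (2) finish the proof. ■

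*Remark 2:* We always have $c\le l_{\max}$, because $(l_{\max}-1)(l-l_{\max})\ge0$. The simple greedy algorithm therefore also meets the bound of Theorem 3. If moreover $l\ge2l_{\max}-2$, then $c\le2$, and its ratio is at most $2(1+\ln n)$.

## VII. AN ILLUSTRATIVE EXAMPLE

The following singular system is modeled on [3, Example 1]. Let $T$ be the invertible matrix with rows

$$e_1^T,\quad e_2^T,\quad e_2^T+e_4^T,\quad e_3^T,\quad e_1^T+e_5^T,\quad e_3^T+e_6^T .$$

Take $E=T^{-1}\operatorname{diag}(1,1,1,1,0,0)$ and $A=T^{-1}\operatorname{diag}(0,0,1,1,1,1)$, and ask for C-controllability with $l=2$. Then $X_1,X_2,X_3$ are the three consecutive pairs of rows of $T$, so $\nu=6$ and $l_{\max}=2$.

Step 1 returns $S=\{1,2,3\}$. With lexicographic tie-breaking, Step 2 adds $(1,1),(2,2),(3,1),(1,2)$, and $g$ takes the values $2,4,5,6$. Putting ones in these positions gives a feasible matrix. Its first row has $l_{\max}$ entries, so the bound on links per state is attained.

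This matrix is optimal. Indeed, $X_1$ and $X_2$ force rows $1,2,3$ of a feasible matrix to be nonzero. With only three entries in total, two of these rows would be parallel, and one of the matrices $X_iB$ would be singular.

## VIII. CONCLUSION

For regular singular systems with at least $l_{\max}$ inputs, the guarantee of the two-step greedy algorithm follows from a covering count and one observation on dependent columns. That observation explains both why a useful link always exists and why a state never receives more than $l_{\max}$ links. It also gives a guarantee for the simple greedy algorithm. We have not determined whether the factor $l_{\max}$ in these bounds can be reduced when $l$ is close to $l_{\max}$.

## APPENDIX: PROOF OF LEMMA 2

(a) A matrix $[M,\,B]$ has rank $n$ exactly when no nonzero row vector annihilates both $M$ and $B$. For $M=s_iE-A$, or for $M=E$ when $i=m+1$, the nonzero vectors annihilating $M$ are the $yX_i$ with $y\ne0$. The condition thus says that $X_iB$ has independent rows. For all other $s$, the matrix $sE-A$ is invertible. Now apply Lemma 1.

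(b) Choose $\sigma$ with $\sigma E-A$ invertible, and put $W=E(\sigma E-A)^{-1}$. Then

$$(sE-A)(\sigma E-A)^{-1}=I-(\sigma-s)W .$$

The rows of $X_i$ are therefore left eigenvectors of $W$, with eigenvalue $1/(\sigma-s_i)$ for $i\le m$ and eigenvalue $0$ for $i=m+1$. Eigenspaces of distinct eigenvalues are independent, so $r_1+\dots+r_{m+1}\le n$. Finally, $r_{m+1}=n-\operatorname{rank}E$.

(c) For each $i$, some $r_i\times r_i$ minor of $X_iB$ is a nonzero complex polynomial in the entries of $B$ indexed by $F$. The product of these polynomials is nonzero, so it does not vanish at every real point. Any real point where it is nonzero gives a feasible realization by (a). ■
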